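# Optimal Placement of Negative Links in Undirected Networks: A Constant-Factor Approximation for the State-Flipping Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the state-flipping model with small update weights, the node states of a connected undirected network tend to zero unless the network is structurally balanced. The speed is governed by the least eigenvalue of the signed Laplacian. Shi, Proutiere, Johansson, Baras and Johansson asked where negative links should be placed to counteract the positive updates as much as possible. We solve this problem up to a universal constant factor, for static undirected networks and with this eigenvalue as the objective. Given a connected weighted signed graph and a budget $k$, a randomized polynomial-time algorithm changes at most $k$ signs and attains a constant fraction of the best possible eigenvalue. The constant is very small, but it depends on neither the graph, the weights nor the budget. Any ratio above $2/3$ is NP-hard to achieve. Under i.i.d. bidirectional link sampling and small update weights, the same placement is nearly optimal for the mean-square decay rate. The factor then depends only on the ratio between the mean strengths of positive and negative recommendations.

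## 1 Introduction

### 1.1 Motivation

In Altafini's model of antagonistic interactions [2], a node moves toward the states of its friends and toward the negated states of its enemies. Shi et al. [1] studied this rule on randomly sampled networks. For small update weights and under connectivity assumptions, they showed that a balanced network splits into two opposite camps, while in an unbalanced network all states vanish. In their conclusions they raised the question of the optimal placement of negative links. The later survey [3, Section 2.4] also points to the complicated dependence of convergence rates on the positions of the links.

On an undirected network the states vanish at a rate set by the least eigenvalue of the signed Laplacian, so we take the question to be that of maximizing this eigenvalue. The objective is not monotone: a second negative link on a cycle cancels the first, and on a tree no placement has any effect. Local reasoning is also insufficient. In a graph of large girth every small neighborhood is balanced, whatever the signs.

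Two bodies of work are closest to this problem. The first concerns leader selection, where one pins $k$ nodes so as to maximize the least eigenvalue of the grounded Laplacian [4, 5]. Pinning a node always helps, so the cancellations just described do not arise there.

The second concerns graph lifts. Bilu and Linial [6] and Marcus, Spielman and Srivastava [7] constructed signings with good spectra. By [7], every $\Delta$-regular graph has a signing whose least Laplacian eigenvalue is at least $\Delta-2\sqrt{\Delta-1}$. The related Kadison–Singer problem has recently been solved in polynomial time [8]. The signing results impose no budget and do not compare with the optimum of a given weighted graph. To our knowledge, no constant-factor approximation was known for general weighted graphs, even with an unlimited budget.

### 1.2 Contributions

We give a constant-factor approximation that respects the budget exactly and applies to every connected undirected weighted graph. The network may already contain negative links, and any links may be declared unchangeable. We also show that no approximation scheme exists unless P = NP, and we transfer the guarantee to the random dynamics.

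The proof has two main ingredients.

- A *peeling argument* reduces the eigenvalue problem to the task of making one node set far from balanced on average. It certifies a layer of nodes in a way that survives every later change of signs in the remaining network.
- A *geometric lemma* says that links whose effects differ pairwise contain a constant fraction whose effects are jointly independent. It is a quantitative form of the fact that a graph of minimum degree three has cycle rank proportional to its number of links. It allows a greedy rule to select the candidate links.

Several tools are borrowed. We use Trevisan's signed threshold rounding [9], the martingale decomposition of Lyons and Zheng [10], restricted invertibility [11], and a relaxation of Goemans–Williamson type [12]. The peeling is inspired by trimming in expander decompositions [13]. The random choice of signs adapts an argument for covering radii from [14].

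### 1.3 Organization

Section 2 defines the model and the placement problem. Section 3 states the results and Section 4 proves them. Section 5 concludes.

### Notation

Throughout, $G=(V,E)$ is a connected simple undirected graph with $n$ nodes. For $U\subseteq V$, $E(U)$ is the set of links with both ends in $U$, and $1_U$ is the indicator vector. For $z\in\mathbb R^V$ we write $z(U)=\sum_{v\in U}z_v$. The principal submatrix of $X$ on $U$ is $X[U]$, the semidefinite order is $\preceq$, and symmetric difference is $\triangle$. We use $|\cdot|$ for cardinality and for the Euclidean norm, and set $r_+=\max\{r,0\}$.

## 2 Random Network Model and Link Placement

### 2.1 Node updates

Let $N\subseteq E$ be the set of negative links. At time $t$ a random set $E_t\subseteq E$ is sampled, and each sampled link is used in both directions. Let $N_i^+(t)$ and $N_i^-(t)$ be the sampled positive and negative neighbors of node $i$. The state-flipping model of [1] is
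$$
s_i(t+1)=s_i(t)-\alpha B_t\sum_{j\in N_i^+(t)}\big(s_i(t)-s_j(t)\big)-\beta D_t\sum_{j\in N_i^-(t)}\big(s_i(t)+s_j(t)\big),\tag{1}
$$
where $\alpha,\beta>0$ are weights and $B_t,D_t$ are Bernoulli attention variables. Its *mean-square decay rate* is
$$
\operatorname{rate}(N)=1-\sup_{s(0)}\ \limsup_{t\to\infty}\big(\mathbb E|s(t)|^2\big)^{1/t}.
$$

### 2.2 The placement problem

Give the links weights $w_e>0$ and the nodes masses $m_v>0$. Put $M=\operatorname{diag}(m)$ and $\|x\|^2=\sum_v m_vx_v^2$. The signed Laplacian $L_N$ is the matrix of the form
$$
Q_N(x)=\sum_{\{u,v\}\in E\setminus N}w_{uv}(x_u-x_v)^2+\sum_{\{u,v\}\in N}w_{uv}(x_u+x_v)^2 .
$$
We write $Q=Q_\emptyset$ and $L=L_\emptyset$, and define
$$
\lambda(N)=\min_{x\ne0}Q_N(x)/\|x\|^2 .
$$
Unit masses give the usual eigenvalue, and masses equal to the weighted degrees give the normalized one.

**Definition 1.** Given the initial negative links $N_0\subseteq E$, the admissible links $E_{\rm ad}\subseteq E$ and an integer budget $k\ge0$, the optimal placement value is
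$$
\Lambda_k=\max\{\lambda(N_0\triangle F):\ F\subseteq E_{\rm ad},\ |F|\le k\}.
$$

Placing $k$ negative links in a positive network is the case $N_0=\emptyset$, $E_{\rm ad}=E$.

## 3 Main Results

**Theorem 1.** *There are a universal constant $c>0$ and a randomized polynomial-time algorithm with the following property. Given a connected undirected graph with positive rational weights and masses, and any $N_0$, $E_{\rm ad}$ and $k$, the algorithm returns $F\subseteq E_{\rm ad}$ with $|F|\le k$. With probability at least $1-2^{-n}$,*
$$
\lambda(N_0\triangle F)\ge c\,\Lambda_k .
$$

**Remark 1.** The constants are chosen for ease of verification and give $c=10^{-270}$. The theorem determines how the achievable ratio scales with the network. It does not provide a practical numerical guarantee.

**Remark 2.** The Laplacian spectrum of the 2-lift defined by $N$ is the union of the spectra of $L$ and $L_N$ [6]. With all links admissible and $k=|E|$, Theorem 1 therefore finds a 2-lift of any connected weighted graph whose spectral gap is within a constant factor of the best one.

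Some constant loss is unavoidable.

**Proposition 1.** *For every fixed $c'>2/3$, approximating $\Lambda_k$ within the ratio $c'$ is NP-hard. This holds even for unit masses, $N_0=\emptyset$, $E_{\rm ad}=E$ and maximum degree five.*

For the random dynamics we make two assumptions.

**A1.** The processes $\{E_t\}$, $\{B_t\}$ and $\{D_t\}$ are mutually independent, each is i.i.d. in time, and their laws do not depend on the signs. Moreover $\mathbb P(e\in E_t)=p_e>0$ is rational for each link, $\mathbb EB_t=b>0$ and $\mathbb ED_t=d>0$.

**A2.** $\max\{\alpha,\beta\}\le1/(2\Delta)$, where $\Delta$ is the maximum degree of $G$.

Links sampled in the same time slot may be arbitrarily correlated. Thus A1 covers both pairwise gossip and independent link failures.

**Theorem 2.** *Assume A1 and A2, and run the algorithm of Theorem 1 with $w_e=p_e$ and unit masses. With probability at least $1-2^{-n}$ its output $F$ satisfies*
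$$
\operatorname{rate}(N_0\triangle F)\ \ge\ \frac c2\,\min\Big\{\frac{\alpha b}{\beta d},\frac{\beta d}{\alpha b}\Big\}\ \max_{F'\subseteq E_{\rm ad},\,|F'|\le k}\operatorname{rate}(N_0\triangle F').
$$

## 4 Proofs

The algorithm removes the nodes in layers and fixes the signs inside each layer. Lemma 4 shows that any complete sequence of such steps gives a large eigenvalue. Lemmas 5–7 supply steps whose cost can be charged to the links of an optimal placement.

We fix the constants
$$
\kappa=10^{-3},\qquad \delta=10^{-6},\qquad K=10^{56},\qquad \eta=10^{-130},\qquad \varepsilon=10^{-132}.
$$

### 4.1 Supporting Lemmas

#### Random paths

Consider the continuous-time walk that jumps from $u$ to $v$ at rate $w_{uv}/m_u$, stopped at an independent exponential time $T$ of mean one. Let $\mathbb P_v$ be the law of its path $\gamma$ started at $v$, and put $\nu=\sum_vm_v\mathbb P_v$. The finite measure $\nu$ is invariant under time reversal.

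We write $\gamma\subseteq S$ if the path stays in $S$. The sign $\sigma_N(\gamma)$ is $-1$ raised to the number of jumps along links of $N$. A set $S$ *cuts* $\gamma$ if $\gamma$ meets both $S$ and $V\setminus S$. Define
$$
\partial(S)=\nu\{S\text{ cuts }\gamma\},\qquad \partial_U(S)=\nu\{\gamma\subseteq U,\ S\text{ cuts }\gamma\}.
$$
These are cut functions of weighted hypergraphs, so they are submodular in $S$.

Let $y$ be supported on $W$. By first-step analysis, the function $v\mapsto\mathbb E_v[\sigma_N(\gamma)y(\gamma_T);\gamma\subseteq W]$ equals $((L_N+M)[W])^{-1}My$ on $W$. It is therefore the minimizer in
$$
\min_{\operatorname{supp}x\subseteq W}\big\{Q_N(x)+\|x-y\|^2\big\}
=\int\Big(y(\gamma_0)^2-1_{\{\gamma\subseteq W\}}\,y(\gamma_0)\sigma_N(\gamma)y(\gamma_T)\Big)d\nu .\tag{2}
$$
In particular $\nu\{\gamma\subseteq S\}$ is computed by solving a linear system. So is
$$
\partial_U(S)=\nu\{\gamma\subseteq U\}-\nu\{\gamma\subseteq U\cap S\}-\nu\{\gamma\subseteq U\setminus S\}.
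$$

Put $\varphi_S(v)=\mathbb P_v(\gamma\subseteq S)$ and $\psi_S=1-\varphi_{V\setminus S}$. Applying (2) with $N=\emptyset$ to $S$ and to its complement gives
$$
Q(\varphi_S)+\|\varphi_S-1_S\|^2\le\partial(S),\qquad Q(\psi_S)\le\partial(S).\tag{3}
$$
The function $\psi_S$ equals one on $S$, and $(L+M)\psi_S=0$ off $S$. The Dirichlet principle yields
$$
\operatorname{cap}(S):=\nu\{\gamma\text{ meets }S\}=\min_{f\ge1\text{ on }S}\big\{Q(f)+\|f\|^2\big\}\le m(S)+\partial(S),\tag{4}
$$
with minimizer $\psi_S$. Capacity is subadditive. The matrix $g=(L+M)^{-1}$ has nonnegative entries, and
$$
\operatorname{cap}(\{v\})=1/g(v,v),\qquad \psi_{\{v\}}=g(\cdot,v)/g(v,v).
$$

For $y\in\{0,\pm1\}^V$ with support $S$, call a path *bad* if it is cut by $S$, or if it stays in $S$ and $y(\gamma_0)\sigma_N(\gamma)y(\gamma_T)=-1$. Let $\operatorname{bad}_N(y)$ be the $\nu$-measure of the bad paths.

**Lemma 1.** *Let $x\in\mathbb R^V$, $Y_t=\sigma_N(\gamma|_{[0,t]})\,x(\gamma_t)$ and $\omega=\max_tY_t-\min_tY_t$. Then*
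$$
\int\omega^2d\nu\le32\,Q_N(x).
$$
*Moreover, the vectors $y^r=\operatorname{sign}(x)1_{\{x^2>r\}}$ satisfy*
$$
\int_0^\infty\operatorname{bad}_N(y^r)\,dr\le12\sqrt{Q_N(x)}\,\|x\|+32\,Q_N(x).
$$

*Proof.* Condition on $T$. The process
$$
Z_t=Y_t-Y_0+\int_0^t\sigma_N(\gamma|_{[0,\tau]})\,(M^{-1}L_Nx)(\gamma_\tau)\,d\tau
$$
is a martingale, and $Z_T^2$ has integral $2TQ_N(x)$. Let $Z^*$ be the same process for the reversed path. Away from jump times,
$$
2(Y_t-Y_\tau)=(Z_t-Z_\tau)-\sigma_N(\gamma)(Z^*_{T-\tau}-Z^*_{T-t}).
$$
Hence $\omega\le\sup|Z|+\sup|Z^*|$. Doob's inequality and $\mathbb ET=1$ give the first claim.

Now fix a path. If $Y_0Y_T<0$, it is bad for a set of levels $r$ of length $\max Y^2\le\omega^2$. Otherwise this length is $\max Y^2-\min Y^2\le2\omega|x(\gamma_0)|+\omega^2$. Integrating over paths and applying Cauchy–Schwarz gives the second claim. ∎

#### Frustration

Orient each link $e$ from $u_e$ to $v_e$, and call $v_e$ its *head*. Equip $\mathbb R^E$ with the norm $|q|_w^2=\sum_ew_eq_e^2$. Let $\zeta_e$ be the projection of the indicator of $e$ onto the orthogonal complement of the gradients. Thus
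$$
\Big|\sum_eq_e\zeta_e\Big|_w^2=\min_{\theta\in\mathbb R^V}\sum_ew_e(\theta_{u_e}-\theta_{v_e}+q_e)^2 .\tag{5}
$$
Since $x_u+x_v=x_u-x_v+2x_v$, it follows that
$$
Q_N(x)\ge4\Big|\sum_{e\in N}x_{v_e}\zeta_e\Big|_w^2 .\tag{6}
$$

Extend $Q_N$ to vector-valued $x$ by summing over coordinates. The *frustration* $\rho_U(N)\ge0$ of $N$ on $U$ is defined by
$$
\rho_U(N)^2=\inf_x\Big\{Q_N(x)+\sum_{v\in U}m_v(1-|x_v|)^2\Big\}.
$$
Here $x$ maps $V$ into the unit ball of a Euclidean space of any finite dimension. The frustration is nondecreasing in $U$.

We also put
$$
U^\circ=\{\varphi_U>1/2\}\subseteq U,\qquad \chi_U=\min\{2\varphi_U,1\}.
$$
The function $\chi_U$ equals one on $U^\circ$ and vanishes off $U$, and $Q(\chi_U)\le4\partial(U)$ by (3). We will use $Q(\min\{f,f'\})\le Q(f)+Q(f')$ without further mention.

**Lemma 2.**

*(i) $\rho_U(N\triangle N')\le\rho_U(N)+\rho_U(N')$.*

*(ii) If $0\le z\le m$ and $\operatorname{diag}(z)\preceq L_N$, then $\rho_U(N)^2\ge z(U)/2$. Conversely, one can compute in polynomial time such a vector $z$, supported on $U$, with $z(U)\ge\rho_U(N)^2/2$.*

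*(iii) If every link of $N$ has an end in $S$, then $\rho_U(N)^2\le\operatorname{cap}(S)$. If $N\cap E(U^\circ)=\emptyset$, then $\rho_U(N)^2\le4\partial(U)$.*

*(iv) If $q\in\mathbb Z^E$ is odd exactly on $N$, then $\rho_U(N)\le\pi\,|\sum_eq_e\zeta_e|_w$.*

*Proof.* (i) Given test functions $x,x'$ for $N,N'$, use $x_v\otimes x'_v$. For signs $\sigma,\sigma'$ we have
$$
|x_u\otimes x_u'-\sigma\sigma'x_v\otimes x'_v|\le|x_u-\sigma x_v|+|x'_u-\sigma'x'_v|.
$$
Also $1-|x_v||x'_v|\le(1-|x_v|)+(1-|x_v'|)$. Minkowski's inequality gives the claim.

(ii) The first statement follows from $r^2+(1-r)^2\ge1/2$. For the second, the minimax theorem gives
$$
\max\{z(U):0\le z\le m1_U,\ \operatorname{diag}(z)\preceq L_N\}
=\inf_{X\succeq0}\Big\{\operatorname{tr}(L_NX)+\sum_{v\in U}m_v(1-X_{vv})_+\Big\}.
$$
Write $X$ as a Gram matrix and project its vectors onto the unit ball. This projection is odd and 1-Lipschitz, so the right side is at least $\rho_U(N)^2$.

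If $L_N$ is singular, it has a kernel vector without zero entries, and $z=0$ is optimal. Otherwise the feasible region contains a cube whose side has polynomial bit length. The ellipsoid method [15] then finds a feasible point with at least half the optimal value.

(iii) The sign of a link is irrelevant if the test function vanishes at one of its ends. Use $x=1-\psi_S$ and $x=(2\varphi_U-1)_+$, respectively, together with (4) and (3).

(iv) Take $\theta$ minimizing (5) and $x_v=(\cos\pi\theta_v,\sin\pi\theta_v)$. ∎

#### Separated links

The next lemma would be false for general vectors. It relies on the $\zeta_e$ coming from a graph.

**Lemma 3.** *Let $a>0$, and let $A$ be a set of $j\ge1$ links with $|\zeta_e|_w^2\ge a$ for all $e\in A$ and $|\zeta_e\pm\zeta_{e'}|_w^2\ge a$ for all distinct $e,e'\in A$. Then there is $A'\subseteq A$ with $|A'|\ge j/104$ and*
$$
Q_{A'}(x)\ge\frac a{13}\sum_{e\in A'}x_{v_e}^2\qquad\text{for all }x\in\mathbb R^V .
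$$

*Proof.* Let $\Gamma$ be the Gram matrix of $(\zeta_e)_{e\in A}$ and put $\Pi=\Gamma(\Gamma+aI)^{-1}$. We first show that $\operatorname{tr}\Pi\ge j/13$.

*Step 1: an auxiliary network.* Replace each $e\in A$ by two pendant links $u_ee^-$ and $e^+v_e$, each of weight $2w_e$. Call the $2j$ new nodes $e^\pm$ *ports*. Minimizing the unsigned energy of this graph over the values on $V$ gives a Laplacian form $H$ on the ports, namely the Schur complement. Call its edges *ordinary*. By (5), for $q\in\mathbb R^A$,
$$
q^{\mathsf T}\Gamma q=\min\{H(\theta):\ \theta_{e^+}-\theta_{e^-}=q_e\text{ for all }e\in A\}.
$$
Call a set $P$ of ports *good* if it has one or two elements and is not of the form $\{e^-,e^+\}$. The hypothesis gives $H(1_P)\ge a$ for every good $P$.

Add a *special* edge $e^-e^+$ of weight $a$ for each $e\in A$. The resulting multigraph is connected, and the effective resistance across $e^-e^+$ is $((\Gamma+aI)^{-1})_{ee}$.

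Choose a spanning tree $\mathcal T$ with probability proportional to the product of its weights. Let $r(\mathcal T)$ count the special edges absent from it. By Kirchhoff's formula [16, Chapter 4], an edge lies in $\mathcal T$ with probability equal to its weight times the effective resistance across it. Hence $\mathbb E\,r(\mathcal T)=\operatorname{tr}\Pi$.

*Step 2: there are many good blocks.* Deleting the special edges splits $\mathcal T$ into $j-r+1$ *blocks*, which partition the $2j$ ports. If $\ell$ blocks have at most two ports, then $2j\ge\ell+3(j-r-\ell)$, so $\ell\ge(j-3r)/2$. At most $r$ blocks have the form $\{e^-,e^+\}$. Thus at least $(j-5r)/2$ blocks are good.

*Step 3: an exchange argument.* Take a tree $\mathcal T$, a good block $P$, and an ordinary edge $o$ with exactly one end in $P$. The tree path between the ends of $o$ leaves $P$ by a special edge, at some port $p\in P$. Replace that special edge by $o$. The new tree $\mathcal T'$ has probability $\mathbb P(\mathcal T)\cdot\operatorname{weight}(o)/a$.

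Given $(\mathcal T',p)$, there are at most two possibilities for $o$:

- If $p$ has two ordinary edges in $\mathcal T'$, then $o$ is one of them.
- If $p$ has only one, say $pp'$, then $o$ is this edge or the unique other ordinary tree edge at $p'$.

The choice of $o$ determines $\mathcal T$ and $P$. Given $\mathcal T'$, there are at most $2r(\mathcal T')$ choices for $p$. Summing over all triples $(\mathcal T,P,o)$ gives
$$
\frac{j-5\operatorname{tr}\Pi}2\ \le\ \mathbb E\sum_{P\text{ good block}}\frac{H(1_P)}a\ \le\ 4\operatorname{tr}\Pi .
$$
So $\operatorname{tr}\Pi\ge j/13$.

*Step 4: restricted invertibility.* The theorem of Spielman and Srivastava [11], with parameter $1/2$, states the following. A nonzero positive semidefinite $j\times j$ matrix $\Pi$ has a principal submatrix of order at least $\lfloor\operatorname{tr}\Pi/(4\lambda_{\max}(\Pi))\rfloor$ whose least eigenvalue is at least $\operatorname{tr}\Pi/(4j)$. If the floor is zero, we take the largest diagonal entry instead.

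Since $\Pi\preceq I$, we obtain $A'$ with $|A'|\ge\max\{1,\lfloor j/52\rfloor\}\ge j/104$ and $\Pi[A']\succeq I/52$. Finally $\Gamma\succeq a\Pi$, and (6) completes the proof. ∎

#### Peeling

Let $C\subseteq U\subseteq V$ and $R\subseteq E_{\rm ad}\cap E(U)$. The step $\operatorname{Peel}(U,R,C)$ is defined as follows.

1. By Lemma 2(ii), compute $z$ supported on $C$ such that $0\le z\le m$, $\operatorname{diag}(z)\preceq L_{N_0\triangle R}$ and $z(C)\ge\rho_C(N_0\triangle R)^2/2$.
2. Compute a minimizer $U'$, over all $S\subseteq U$, of
$$
h(S)=\partial(S)+\partial_U(S)+\tfrac12z(S)-\varepsilon m(S).
$$
3. Return the remaining set $U'$, the *layer* $W=U\setminus U'$, and the *retained changes* $R\cap E(W)$.

The function $h$ is submodular and can be evaluated in polynomial time, so it can be minimized in polynomial time [15]. From $h(U')\le h(\emptyset)=0$ we get
$$
\partial(U')\le\varepsilon m(U'),\qquad z(U')\le2\varepsilon m(U').\tag{7}
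$$

**Lemma 4.** *Let $V=U_0\supseteq U_1\supseteq\dots\supseteq U_\ell=\emptyset$, where each $U_{i+1}$ results from a peeling step on $U_i$. Let $F$ be the union of the retained changes. Then $\lambda(N_0\triangle F)\ge(\varepsilon/176)^2$.*

*Proof.* Put $N=N_0\triangle F$, and let $R_i,z_i,W_i$ belong to step $i$. Fix $y\in\{0,\pm1\}^V$ with support $S$, and put $S_i=S\cap W_i$ and $y_i=y1_{W_i}$. Let $X$ be the measure of the paths that stay in $S$ and meet at least two layers.

If $x$ is supported on $W_i$, then $Q_{N_0\triangle R_i}(x)=Q_N(x)$. Therefore
$$
\tfrac12z_i(S_i)\le\sum_vz_i(v)x_v^2+\|x-y_i\|^2\le Q_N(x)+\|x-y_i\|^2 .
$$
Minimize over $x$ using (2), and sum over $i$. Only paths starting in $S$ contribute. A bad path contributes at most two. Any other such path contributes one if it meets several layers, and zero otherwise. Thus
$$
\tfrac12\sum_iz_i(S_i)\le2\operatorname{bad}_N(y)+X.\tag{8}
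$$

Next compare the minimizer $U_{i+1}$ with $U_{i+1}\cup S_i$. This gives
$$
\varepsilon m(S_i)\le\tfrac12z_i(S_i)+J_i,
$$
where $J_i$ is the increase of $\partial+\partial_{U_i}$ when $S_i$ is added to $U_{i+1}$.

We bound $\sum_iJ_i$ path by path. Let $i_1\le i_2$ be the least and greatest indices of the layers met by a path. In $\partial+\partial_{U_i}$ the path has weight two if $i\le i_1$, and weight one otherwise. Its contribution to $J_i$ can be positive only for $i=i_2$. There are four cases.

- If it misses $S$, it contributes zero.
- If it is cut by $S$, it contributes at most two in total.
- If it stays in $S$ and $i_1=i_2$, it contributes zero.
- If it stays in $S$ and $i_1<i_2$, it contributes $-2$ at step $i_1$ and $+1$ at step $i_2$, hence at most $-1$ in total.

So $\sum_iJ_i\le2\partial(S)-X$. Adding (8), the terms $X$ cancel, and we obtain
$$
\varepsilon\|y\|^2\le4\operatorname{bad}_N(y).
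$$
Apply this to the vectors $y^r$ of Lemma 1, for a minimizer $x$ of the Rayleigh quotient. Since $\int_0^\infty\|y^r\|^2dr=\|x\|^2$, we get $\varepsilon/4\le12\sqrt{\lambda(N)}+32\lambda(N)$. This implies the claim. ∎

#### Isolated links

It remains to find inexpensive peeling steps. In Section 4.2 we rescale the weights so that
$$
\text{there is }F^*\subseteq E_{\rm ad}\text{ with }|F^*|\le k\text{ and }L_{N_0\triangle F^*}\succeq M.\tag{9}
$$
Under (9), Lemma 2(ii) gives
$$
\rho_U(N_0\triangle F^*)^2\ge m(U)/2\qquad\text{for every }U\subseteq V.\tag{10}
$$

Put $a_e=\min\{|\zeta_e|_w^2,\ 1/g(v_e,v_e)\}$. Call $e\in E_{\rm ad}\cap E(U)$ *isolated in $U$* if
$$
\min\{Q(f)+\eta\|f\|^2:\ f(v_e)=1,\ \operatorname{supp}f\subseteq U\}\le\eta Ka_e.\tag{11}
$$
The left side equals $1/g_U(v_e,v_e)$, where $g_U=((L+\eta M)[U])^{-1}$. If no link is isolated in $U$, then none is isolated in any subset of $U$.

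Informally, an isolated link can frustrate on its own a cluster that is nearly disconnected from the rest. An optimal placement may spend only one change on such a cluster, so we can afford only one as well.

**Lemma 5.** *Assume (9), and suppose that some link is isolated in $U$. Then one can find in polynomial time a step $\operatorname{Peel}(U,R,C)$ with nonempty layer $W$ such that either $R=\emptyset$, or $|R|=1$ and $F^*\cap E(W)\ne\emptyset$.*

*Proof.* Let $e$ be isolated, and write $v=v_e$ and $a=a_e>0$. Let $f$ be the minimizer in (11). Then $0\le f\le1$, $Q(f)\le\eta Ka$ and $\|f\|^2\le Ka$.

*Step 1: the cluster.* Define $\hat z_u=a\,m_ug(u,v)/65$, so that $0\le\hat z\le m$. For every $x\in\mathbb R^V$,
$$
65\sum_u\hat z_ux_u^2=a\,g(v,v)\int_{\gamma\text{ meets }v}x(\gamma_0)^2\,d\nu .\tag{12}
$$
The paths in this integral have measure $1/g(v,v)$, and $ag(v,v)\le1$. On each of them $\big||x(\gamma_0)|-|x_v|\big|\le\omega$, in the notation of Lemma 1. By that lemma and (6), the right side of (12) is at most
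$$
2ax_v^2+64Q_{\{e\}}(x)\le65Q_{\{e\}}(x).
$$
Hence $\operatorname{diag}(\hat z)\preceq L_{\{e\}}$.

For $x=f$ and $N=\emptyset$, the same paths satisfy $1\le2f(\gamma_0)^2+2\omega^2$. So (12) gives $a\le130\sum_u\hat z_uf_u^2+64Q(f)$, and therefore $\sum_u\hat z_uf_u^2\ge a/260$.

The sets $C_r=\{f^2>r\}$, $0\le r<1$, are nonempty subsets of $U$. By Lemma 1 and the last inequality,
$$
\int_0^1\big(m(C_r)+\eta^{-1/2}\partial(C_r)\big)\,dr\le45Ka,\qquad\int_0^1\hat z(C_r)\,dr\ge a/260 .
$$
Some level set $C$ therefore has $m(C)+\eta^{-1/2}\partial(C)\le11700K\hat z(C)$, and we find it by enumeration. Put $s=\hat z(C)>0$ and $\vartheta=10^{-4}$. Our choice of constants and Lemma 2(ii) give
$$
\partial(C)+\varepsilon m(C)\le\vartheta s,\qquad\rho_C(\{e\})^2\ge s/2 .
$$

*Step 2: peeling the cluster.* Consider any step $\operatorname{Peel}(U,R,C)$. Classifying paths as contained in $C$, disjoint from $C$, or cut by $C$ shows that
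$$
\partial(U'\setminus C)\le\partial(U')+\partial(C)-\partial_C(U'),\qquad\partial_U(U'\setminus C)\le\partial_U(U')+\partial(C).
$$
Thus $h(U')\le h(U'\setminus C)$ implies
$$
\partial_C(U')+\tfrac12z(C\cap U')\le2\partial(C)+\varepsilon m(C)\le2\vartheta s.\tag{13}
$$

First try $R=\emptyset$. If its layer is nonempty, we are done. Otherwise $U'=U$, and (13) gives $\rho_C(N_0)^2\le2z(C)\le8\vartheta s$.

In that case use $R=\{e\}$. By Lemma 2(i), the new vector $z$ satisfies
$$
z(C)\ge\tfrac12\big(\sqrt{1/2}-\sqrt{8\vartheta}\big)^2s\ge0.22\,s .
$$
Put $C'=C\cap W$. By (13),
$$
m(C')\ge z(C)-4\vartheta s\ge s/5,\qquad\partial(C')\le\partial(C)+\partial_C(U')\le3\vartheta s.
$$
Suppose that $F^*\cap E(C')=\emptyset$. Then (10) and Lemma 2(i), (iii) give
$$
\sqrt{s/10}\le\rho_{C'}(N_0\triangle F^*)\le\rho_C(N_0)+2\sqrt{\partial(C')}\le\big(\sqrt8+\sqrt{12}\big)\sqrt{\vartheta s},
$$
which is false. Hence $E(W)$ contains a link of $F^*$. ∎

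#### Greedy selection

Let $U\neq\emptyset$ and $\mu=m(U)$, and suppose that $\partial(U)\le\varepsilon\mu$. For an integer $j\ge1$ put $a=\kappa\mu/j$. Build a set $A=A(U,j)$ as follows. Start from the empty set and repeatedly add a link $e\in E_{\rm ad}\cap E(U^\circ)$ that satisfies both conditions:

- **G1.** $|\zeta_e|_w^2\ge a$, and $|\zeta_e\pm\zeta_{e'}|_w^2\ge a$ for all $e'\in A$.
- **G2.** $a\,g(v_e,v_e)\le1$ and $a\sum_{e'\in A}g(v_e,v_{e'})\le1$.

Stop when $|A|=j$ or when no link can be added. Condition G1 keeps the effects of the links distinct, and G2 keeps the links spread over the network.

For $A'\subseteq A$, let $\xi_{A'}=a\sum_{e\in A'}1_{\{v_e\}}$. By G2 and the nonnegativity of $g$,
$$
\xi_{A'}^{\mathsf T}\,g\,\xi_{A'}\le3a|A'| .\tag{14}
$$
Cauchy–Schwarz then gives, for every $f\in\mathbb R^V$,
$$
a\sum_{e\in A'}f(v_e)\le\sqrt{3a|A'|\,\big(Q(f)+\|f\|^2\big)} .\tag{15}
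$$
Taking $f=\psi_S$ and the links with heads in $S$, we obtain
$$
a\,|\{e\in A:v_e\in S\}|\le3\operatorname{cap}(S).\tag{16}
$$

**Lemma 6.** *In this setting, suppose that some $F'\subseteq E_{\rm ad}$ with $|F'|\le j$ has $\rho_U(F')\ge0.4\sqrt\mu$. Then some $A'\subseteq A(U,j)$ has $\rho_U(A')\ge10^{-4}\sqrt\mu$.*

*Proof. Case 1: $|A|=j$.* Take $A'$ from Lemma 3. Let $x$ be any test function for $\rho_U(A')$, and let $\Phi$ be its objective value. Put $f=\min\{1-|x|,\chi_U\}$, where $|x|$ is the function $v\mapsto|x_v|$. Since $Q(|x|)\le Q_{A'}(x)$, we have $Q(f)+\|f\|^2\le\Phi+4\varepsilon\mu$.

At each head, $f(v_e)+|x_{v_e}|=1$. Apply (15) to $f$, and Lemma 3 to each coordinate of $x$. This gives
$$
a|A'|\le\sqrt{a|A'|}\,\Big(\sqrt{3(\Phi+4\varepsilon\mu)}+\sqrt{13\Phi}\Big).
$$
Hence $\kappa\mu/104\le a|A'|\le32\Phi+24\varepsilon\mu$, and so $\Phi\ge10^{-8}\mu$.

*Case 2: $|A|<j$.* No link can be added, so $F'$ splits into three parts.

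Let $F_1=F'\setminus E(U^\circ)$. Then $\rho_U(F_1)\le2\sqrt{\varepsilon\mu}$ by Lemma 2(iii).

Let $F_2$ consist of the remaining links that violate G2. The head of each either has capacity below $a$ or lies in $\{g\xi_A>1\}$. By (4) and (14), the latter set has capacity at most $3aj$. So these heads together have capacity at most $4aj$, and $\rho_U(F_2)\le2\sqrt{\kappa\mu}$.

The other links form $F_3$, and they violate G1. For each $e\in F_3$ there is a vector of the form $\zeta_e$ or $\zeta_e\pm\zeta_{e'}$, with $e'\in A$, whose squared norm is below $a$. Adding these vectors with independent uniform signs gives expected squared norm at most $aj$. Fix signs for which this bound holds. The integer coefficients of the resulting sum are odd exactly on $F_3\triangle A'$, for some $A'\subseteq A$. By Lemma 2(iv), $\rho_U(F_3\triangle A')\le\pi\sqrt{\kappa\mu}$.

The triangle inequality now gives
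$$
\rho_U(A')\ge\big(0.4-2\sqrt\varepsilon-(2+\pi)\sqrt\kappa\big)\sqrt\mu\ge0.2\sqrt\mu .\qquad∎
$$

When no link is isolated, a small random fraction of the greedy set is enough. This is what keeps the total within the budget.

**Lemma 7.** *Under the hypotheses of Lemma 6, suppose also that no link is isolated in $U$ and that $\rho_U(N_0)^2\le4\varepsilon\mu$. Let $R$ contain each link of $A(U,j)$ independently with probability $\delta$. With probability at least $\delta/2$, the layer of $\operatorname{Peel}(U,R,U)$ satisfies*
$$
W\ne\emptyset\qquad\text{and}\qquad|R\cap E(W)|\le\frac{j\,m(W)}{32\mu}.\tag{17}
$$

*Proof. Step 1: the layer is large.* Take $A'$ from Lemma 6, and let $R_0$ be a uniformly random subset of $A$. The sets $R_0$ and $R_0\triangle A'$ have the same law. By Lemma 2(i), $\rho_U(R_0)\ge\rho_U(A')/2$ with probability at least $1/2$.

Distribute the links of $R_0$ independently and uniformly among $1/(2\delta)$ classes. Each class has the law of $R$. On the preceding event, some class has frustration at least $\delta\rho_U(A')$. The union bound gives
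$$
\mathbb P\big(\rho_U(R)\ge10^{-10}\sqrt\mu\big)\ge\delta.
$$
When this event occurs, $z(U)\ge\frac12(10^{-10}-2\sqrt\varepsilon)^2\mu$. By (7),
$$
m(W)\ge z(W)\ge z(U)-2\varepsilon\mu\ge10^{-21}\mu .\tag{18}
$$

*Step 2: the sample is evenly spread.* Put $\xi=\xi_R-\delta\xi_A$. Every $e\in A$ has $a_e\ge a$ and is not isolated, so $g_U(v_e,v_e)\le1/(\eta Ka)$. By independence,
$$
\mathbb E\,\xi^{\mathsf T}g_U\xi\le\delta a^2\sum_{e\in A}g_U(v_e,v_e)\le\frac{\delta\kappa\mu}{\eta K}.
$$
By Markov's inequality, $\xi^{\mathsf T}g_U\xi\le\mu/(\eta K)$ except with probability $\delta\kappa$. So this bound and (18) hold together with probability at least $\delta/2$. Assume that they do.

*Step 3: counting the retained changes.* We have $\partial(W)\le\partial(U)+\partial(U')\le2\varepsilon\mu$. Put
$$
f=\min\{(2\psi_W-1)_+,\chi_U\}.
$$
This function takes values in $[0,1]$, equals one on $W\cap U^\circ$, and vanishes off $U$. By (3),
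$$
Q(f)+\eta\|f\|^2\le12\varepsilon\mu+\eta\mu\le2\eta\mu.
$$
Cauchy–Schwarz gives $|\xi^{\mathsf T}f|\le\mu\sqrt{2/K}$.

The support of $f$ lies in $\{\psi_W>1/2\}$. By (4), this set has capacity at most $4\operatorname{cap}(W)\le4(m(W)+2\varepsilon\mu)$. Using (16) and then (18),
$$
a|R\cap E(W)|\le\xi_R^{\mathsf T}f=\delta\,\xi_A^{\mathsf T}f+\xi^{\mathsf T}f
\le12\delta\big(m(W)+2\varepsilon\mu\big)+\mu\sqrt{2/K}\le13\delta\,m(W).
$$
Since $a=\kappa\mu/j$ and $13\delta/\kappa<1/32$, this proves (17). ∎

### 4.2 Proof of Theorem 1

**Scaling.** If $\Lambda_k=0$, any feasible output suffices. Otherwise $\Lambda_k$ is a nonzero eigenvalue of a rational matrix of polynomial bit length. So it lies in $[2^{-P},2^P]$ for a known integer $P$ polynomial in the input size.

For each power of two $\lambda$ in this interval, run the procedure below with weights $w/\lambda$. Discard runs that abort or make more than $k$ changes. Among the remaining outputs and $F=\emptyset$, return one whose eigenvalue is within a factor two of the largest.

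It suffices to analyze the run with $\Lambda_k/2<\lambda\le\Lambda_k$. In this run (9) holds.

**The procedure.** Start with $U=V$. Each accepted peeling step replaces $U$ by $U'$ and adds its retained changes to $F$.

*Phase 1.* While some link is isolated in $U$, accept the step given by Lemma 5.

*Phase 2.* While $U\ne\emptyset$, do the following.

1. Try $\operatorname{Peel}(U,\emptyset,U)$, and accept it if its layer is nonempty.
2. Otherwise, for $j=1,\dots,\min\{k,|E|\}$ in turn, make $4n/\delta$ independent trials of the random step of Lemma 7. Accept the first trial that satisfies (17). Abort if there is none.

Each accepted step removes a node, so there are at most $n$ of them and the running time is polynomial. By (7), $\partial(U)\le\varepsilon m(U)$ holds throughout. No link is isolated in $U$ during Phase 2.

**Probability of success.** Consider an iteration of Phase 2 in which $R=\emptyset$ is rejected, and put $\mu=m(U)$. Then (7) gives $\rho_U(N_0)^2\le2z(U)\le4\varepsilon\mu$. By (10),
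$$
\rho_U(F^*)\ge\big(1/\sqrt2-2\sqrt\varepsilon\big)\sqrt\mu .\tag{19}
$$
Let $j^*(U)$ be the least size of a set $F'\subseteq E_{\rm ad}$ with $\rho_U(F')\ge0.4\sqrt\mu$. Then $1\le j^*(U)\le|F^*|$.

By Lemma 7, a trial with $j\le j^*(U)$ is accepted except with conditional probability at most $(1-\delta/2)^{4n/\delta}\le e^{-2n}$. Hence, with probability at least $1-ne^{-2n}\ge1-2^{-n}$, this happens in every such iteration and the procedure reaches $U=\emptyset$. We work on this event.

**The budget.** Each change retained in Phase 1 is matched by a link of $F^*$ inside its own layer. Let $\bar U$ be the set remaining after Phase 1. Since the layers are disjoint, Phase 1 retains at most $|F^*\setminus E(\bar U)|$ changes.

Write $U_i$, $W_i$ and $\mu_i=m(U_i)$ for the successive sets, layers and masses of Phase 2. Consider a step $i$ that accepts a random trial, with parameter $j_i$. Let $i'$ be the first index with $\mu_{i'}\le\mu_i/32$, and put
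$$
F_i^*=\big(F^*\cap E(U_i)\big)\setminus E(U_{i'}).
$$
By Lemma 2(iii) and (4),
$$
\rho_{U_i}\big(F^*\setminus E(U_i)\big)\le2\sqrt{\varepsilon\mu_i},\qquad
\rho_{U_i}\big(F^*\cap E(U_{i'})\big)\le\sqrt{(1+\varepsilon)\mu_{i'}}\le\tfrac14\sqrt{\mu_i}.
$$
Together with (19), these give $\rho_{U_i}(F_i^*)\ge0.4\sqrt{\mu_i}$. Thus $j_i\le j^*(U_i)\le|F_i^*|$. By (17), the number of changes retained in Phase 2 is at most
$$
\sum_i\frac{|F^*_i|\,m(W_i)}{32\mu_i}=\sum_{e\in F^*\cap E(\bar U)}\ \sum_{i:\,e\in F_i^*}\frac{m(W_i)}{32\mu_i}.
$$

Fix $e$, and let $\ell$ be the last index with $e\in E(U_\ell)$. If $e\in F_i^*$, then $i\le\ell<i'$, so $\mu_\ell\le\mu_i<32\mu_\ell$. The corresponding layers are disjoint and lie in the earliest such $U_i$. Their total mass is therefore below $32\mu_\ell$, and the inner sum is at most one.

Phase 2 thus retains at most $|F^*\cap E(\bar U)|$ changes. Altogether $|F|\le|F^*|\le k$.

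**The eigenvalue.** By Lemma 4, this run achieves, in the original units,
$$
\lambda(N_0\triangle F)\ge(\varepsilon/176)^2\lambda\ge\tfrac12(\varepsilon/176)^2\Lambda_k.
$$
Allowing for the final factor two, the theorem holds with $c=10^{-270}\le(\varepsilon/176)^2/4$. ∎

### 4.3 Proof of Proposition 1

We reduce from vertex cover in connected cubic graphs, which is NP-complete [17]. A related reduction for grounded Laplacians appears in [5].

Give the links of a cubic graph weight one. For each of its nodes $u$, add two new nodes that form a triangle with $u$, and give the triangle's links weight $w_0$.

Suppose there is no vertex cover of size at most $k$. After any $k$ changes, some original link $\{u,v\}$ has both of its triangles unchanged. Let $x=1$ on the triangle of $u$. On the triangle of $v$ let $x=\pm1$, according to the sign of $\{u,v\}$. Let $x=0$ elsewhere. The energy is $4$ and $\|x\|^2=6$, so $\Lambda_k\le2/3$.

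Suppose instead that there is such a cover. Make one link negative in each triangle over the cover. Write the resulting form as $Q_F=w_0Q^{\rm tri}+Q^{\rm cub}$, separating the triangles from the original links. Then $Q^{\rm cub}(x)\le6\|x\|^2$, and all nonzero eigenvalues of $Q^{\rm tri}$ are at least one.

A vector in the kernel of $Q^{\rm tri}$ vanishes on the changed triangles and is constant on each other triangle. The uncovered nodes are pairwise nonadjacent, so $Q^{\rm cub}(x)=\|x\|^2$ on this kernel. Decompose any $x$ as $x'+x''$, with $x'$ in the kernel and $x''$ orthogonal to it. Then
$$
\|x\|\le\sqrt{Q^{\rm cub}(x')}+\|x''\|\le\sqrt{Q^{\rm cub}(x)}+(1+\sqrt6)\|x''\|\le\big(1+4/\sqrt{w_0}\big)\sqrt{Q_F(x)} .
$$
So $\Lambda_k\ge(1+4/\sqrt{w_0})^{-2}$. For a sufficiently large constant $w_0$, an approximation with ratio $c'>2/3$ distinguishes the two cases. ∎

### 4.4 Proof of Theorem 2

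Write (1) as $s(t+1)=(I-\mathcal L_t)s(t)$, where $\mathcal L_t$ is the weighted signed Laplacian of the sampled graph. By A2, $0\preceq\mathcal L_t\preceq I$. Let $\bar\lambda$ be the least eigenvalue of $\mathbb E\mathcal L_t$.

Since $(I-\mathcal L_t)^2\preceq I-\mathcal L_t$, independence gives $\mathbb E|s(t+1)|^2\le(1-\bar\lambda)\,\mathbb E|s(t)|^2$. If $s(0)$ is a unit eigenvector for $\bar\lambda$, then $\mathbb E|s(t)|^2\ge|\mathbb Es(t)|^2=(1-\bar\lambda)^{2t}$. Hence
$$
\bar\lambda\le\operatorname{rate}(N)\le2\bar\lambda.
$$
In $\mathbb E\mathcal L_t$, a positive link has weight $\alpha bp_e$ and a negative link has weight $\beta dp_e$. With $w_e=p_e$ and unit masses, every $N$ therefore satisfies
$$
\min\{\alpha b,\beta d\}\,\lambda(N)\le\operatorname{rate}(N)\le2\max\{\alpha b,\beta d\}\,\lambda(N).
$$
The result follows from Theorem 1. ∎

## 5 Conclusions

On every connected undirected weighted network, a budget of sign changes can be placed in polynomial time so that the least signed Laplacian eigenvalue is within a universal factor of its optimum. Under A1 and A2 this also gives a nearly optimal mean-square decay rate for the state-flipping model.

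The best achievable ratio remains open, and the gap between our constant and the upper limit $2/3$ is very large. The proofs use reversibility, so they do not cover directed networks. Placements that vary over time, and optimization of the almost sure rate, are also left open.
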